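\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}
\title{A short proof of the overlap criterion for player swaps in football}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracking data records where football players stand, but not which roles they fill. A model of Baouan treats the assignment of roles as a hidden permutation. It is made tractable by an overlap criterion: a permutation can be ignored when a classifier easily tells observed frames from permuted ones. The existing justification chains a density estimate, a bound on the classification error and a central limit theorem. In this work, we prove the criterion from one averaging identity and the law of large numbers. We recover the overlap inequality in full and show that, almost surely, the selection rule eventually discards no permutation wrongly. The proof needs no moment assumptions and allows ergodic frames. We also show that the central limit theorem it avoids is false as stated, and we give a corrected version.
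\end{abstract}

\section{Introduction}

The formation of a football team is a set of roles, and players trade these roles as the game goes on. When two wingers change sides, the formation stays the same while the average position of each drifts toward the middle of the pitch. A method that estimates formations from tracking data must therefore account for swaps. The authors of \citep{bialkowski} do so by computing the best assignment of players to roles in each frame. The author of \citep{baouan} treats the assignment as a random permutation and estimates its distribution. With eleven players there are almost forty million permutations, and nearly all of them have to be removed before this model can be fitted.

The main mathematical result of \citep{baouan}, its Proposition~2.1, gives a criterion for this removal. It states that if the identity and a permutation $Q$ are both likely, then a frame $Y$ and its permuted copy $QY$ have overlapping distributions. Two further results turn it into a selection rule. Proposition~A.1 of that paper bounds the overlap by twice the error rate of a fixed classifier. Its Proposition~A.2 asserts a central limit theorem, and a resulting confidence bound, for the training error of Quadratic Discriminant Analysis (QDA).

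In this work, we shorten this chain. We have three aims:
\begin{enumerate}
\item Proving the overlap inequality from a single identity for the error of a classifier.
\item Justifying the selection rule with no central limit theorem and no analysis of the fitted parameters.
\item Determining what remains true of the central limit theorem.
\end{enumerate}
The original proof of the inequality is already brief, so the gain in the first item is modest. The main simplification is the second item, which removes the longest part of the original argument and strengthens its conclusion about the rule. The third item is a correction, and the first two do not depend on it.

The ingredients are classical. The overlap is one minus the total variation distance, and our averaging argument is a form of the data-processing inequality for this distance. The authors of \citep{nielsen} record the equivalent bound for mixtures with shared components, which they obtain from the triangle inequality. Confidence bounds based on classifiers are studied in \citep{michel}, with separate training and test samples. To handle a classifier tested on its own training sample, we use a compactness argument in the manner of \citep{wald,rao}. The much more general uniform laws in \citep{vc,adams} could also serve this purpose, but we do not need them. Our contribution is to observe that averaging and compactness suffice for the selection rule, and to correct the limit theorem.

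Section~\ref{sec:model} recalls the model and states the criterion. Section~\ref{sec:discussion} compares the two proofs and presents two counterexamples. In the Appendix, Section~\ref{sec:qda} states the corrected limit theorem and Section~\ref{sec:proofs} contains the proofs.

\section{Modeling player swaps}
\label{sec:model}

This section fixes the notation and states the criterion, first for the distribution of a frame and then for a sample of frames.

\subsection{A model with a hidden permutation}

Let $X\in\mathbb{R}^{d\times2}$ list the locations of $d$ roles, and let $\Pi$ be a random element of the set $\mathcal{P}_d$ of permutation matrices, independent of $X$. We observe
\[
Y=\Pi X,
\]
and we write $w_S=P(\Pi=S)$ for $S\in\mathcal{P}_d$. In \citep{baouan} the rows of $X$ are independent Gaussian vectors. We assume only that $X$ has a density, and we denote the density of $SX$ by $f_{SX}$.

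Given $Q\in\mathcal{P}_d$, let $p$ and $q$ be the densities of $Y$ and $QY$. Their overlap is $v(p,q)=\int\min(p,q)$. A classifier is described by the Borel set $A$ on which it declares a frame to be permuted. The sum of its two error probabilities, which is twice its error rate, is
\[
L(A)=P(Y\in A)+P(QY\notin A)=\int_A p+\int_{A^c}q.
\]
The last expression shows that
\begin{equation}
\label{eq:bayes}
L(A)\geq v(p,q),\qquad\text{with equality for }A=\{p<q\}.
\end{equation}

\subsection{Discarding unlikely permutations}

\paragraph{Overlap criterion}
An arrangement $SX$ of the roles appears as an observed frame with probability $w_S$, and as a permuted frame with probability $w_{Q^\top S}$. Whatever the classifier answers on it, it is wrong in one of these two cases. It must therefore pay at least the smaller weight, which leads to the following statement.

\begin{proposition}
\label{prop:overlap}
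Let $Q\neq I_d$ be a permutation matrix. Then, almost everywhere,
\begin{equation}
\label{eq:densities}
p\geq w_{I_d}f_X+w_Qf_{QX},\qquad q\geq w_{Q^\top}f_X+w_{I_d}f_{QX}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:main}
v(p,q)\geq\sum_{S\in\mathcal{P}_d}\min(w_S,w_{Q^\top S})\geq\min(w_{Q^\top},w_{I_d})+\min(w_Q,w_{I_d}).
\end{equation}
\end{proposition}

This is Proposition~2.1 of \citep{baouan}, with the middle term of \eqref{eq:main} added. For Gaussian roles the densities are continuous, so \eqref{eq:densities} holds everywhere. The condition $Q\neq I_d$ is implicit in the original statement and cannot be dropped: for $Q=I_d$ and $w_{I_d}=1$, the bound would read $1\geq2$.

\paragraph{Using the observed frames}
Given frames $Y^{(1)},\dots,Y^{(n)}$, the empirical version of $L$ is
\[
L_n(A)=\frac1n\sum_{i=1}^n\left(\mathbf{1}_{Y^{(i)}\in A}+\mathbf{1}_{QY^{(i)}\notin A}\right).
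\]
QDA fits one Gaussian density to the observed frames and another to the permuted frames. It declares a frame permuted on the set $A_n$ where the first density is smaller. The rule of \citep{baouan} discards $Q$ when $L_n(A_n)$, increased by a positive margin, falls below a fixed threshold $\tau$, set there to $5\%$.

We use only one property of QDA, which follows by taking logarithms. The set $A_n$ is \emph{quadratic}, meaning that it has the form $\{\phi<0\}$ for a polynomial $\phi$ of degree at most two.

\begin{proposition}
\label{prop:selection}
Let the frames be independent copies of $Y$, or more generally a stationary ergodic sequence with the same marginal law. The following hold with probability one.
\begin{enumerate}
\item For every $Q\in\mathcal{P}_d$ and every sequence $(A_n)$ of quadratic sets,
\begin{equation}
\label{eq:liminf}
\liminf_{n\to\infty}L_n(A_n)\geq v(p,q).
\end{equation}
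\item Suppose that a rule chooses a quadratic set $A_n$ for each $Q$, and discards $Q$ only if $L_n(A_n)\leq\tau$. Then, for all large $n$, every discarded $Q$ satisfies $v(p,q)\leq\tau$. If $w_{I_d}>\tau$, it also satisfies
\[
w_Q+w_{Q^\top}\leq\tau.
\]
\end{enumerate}
\end{proposition}

The exceptional event does not depend on the sets $A_n$. They may therefore be chosen from the same frames on which the error is counted.

\begin{remark}
The procedure of \citep{baouan} has a second stage, whose classifier need not be quadratic but is trained on separate data. Suppose that the test frames are independent of each other and of these data. Conditionally on the classifier $A$, the quantity $L_n(A)$ averages $n$ independent variables in $[0,2]$ whose mean is at least $v=v(p,q)$. When $v>\tau$, Chebyshev's inequality bounds the probability of discarding $Q$ at this stage by $1/(n(v-\tau)^2)$.
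\end{remark}

\section{Examples and discussion}
\label{sec:discussion}

\subsection{Comparing the two proofs}

The original proof of the overlap inequality bounds $p$ and $q$ separately, builds a function lying below both, and integrates it. We instead compute the error of an arbitrary classifier exactly, and read the inequality from the resulting formula \eqref{eq:identity}.

To pass to data, the original argument uses the convergence of the fitted means and covariances, an $L^2$ estimate of a remainder, the central limit theorem, a variance bound and Slutsky's lemma. Its aim is to show that, for each $Q$, a wrong removal has asymptotic probability at most a chosen level $\alpha$. But a removal is wrong only if $v(p,q)$ is \emph{strictly} larger than $\tau$. This gap does not shrink with $n$, so there is no need to know the size of the fluctuations. The law of large numbers and one convergent subsequence show that the probability of any wrong removal tends to zero. They require no moments, no difference between the moments of $Y$ and $QY$, and no independence of the frames. Like the original guarantee, Proposition~\ref{prop:selection} concerns a fixed distribution and gives no rate.

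\subsection{Failure of the central limit theorem}

Proposition~A.2 of \citep{baouan} concerns a general pair $(Z_1,Z_2)$ in place of $(Y,QY)$, in the setting recalled in Section~\ref{sec:qda}. Let $A=\{\phi<0\}$ and $A_n=\{\phi_n<0\}$ be the QDA sets built from the true and the empirical moments. Let $z_{1-\alpha}$ be the standard normal quantile of order $1-\alpha$. In our notation, that proposition claims that
\begin{enumerate}
\item[(a)] $\sqrt n\,(L_n(A_n)-L(A))$ has a centered Gaussian limit with variance at most $1/2$;
\item[(b)] $L_n(A_n)+z_{1-\alpha}/\sqrt{2n}$ bounds $v(p,q)$ with asymptotic confidence $1-\alpha$.
\end{enumerate}
Its proof shows that $L_n(A_n)-L_n(A)$ tends to zero, whereas its use of Slutsky's lemma requires the rate $o_P(n^{-1/2})$. It is well known that estimated parameters can change a limit law, see \citep{pierce,randles}. The variance bound also leaves out the correlation between the two errors. We now show that both claims can fail, using Proposition~\ref{prop:clt} of our Appendix.

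\paragraph{A counterexample to (a)}
Let the real variable $Z_1$ put mass $1/5$ on $[-1/2,1/2]$, with density proportional to $|z|^{-1/2}$, and mass $4/5$ uniformly on $[1,3/2]$. Let $Z_2$ be an independent copy of $Z_1-2$. The means are $1$ and $-1$, and the variances have a common value $\sigma^2$. Hence $\phi(z)=2z/\sigma^2$. Almost surely, for large $n$, the polynomial $\phi_n$ is increasing on $[-3,2]$ and has a single zero $s_n$ there, with $s_n\to0$.

By the delta method, $\sqrt n\,\phi_n(0)$ has a centered Gaussian limit. Its variance is positive: the two samples are independent, and the first contributes the variance of the nonconstant polynomial $-(Z_1-1)/\sigma^2+\kappa(Z_1-1)^2$, for some constant $\kappa$. Since $\phi_n'\to2/\sigma^2$ uniformly on $[-3,2]$, the sequence $\sqrt n\,s_n$ also has a nondegenerate Gaussian limit.

As $Z_2\leq-1/2$, only $Z_1$ is misclassified for large $n$. Integrating its density between $0$ and $s_n$ gives
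\[
|L(A_n)-L(A)|=c\,|s_n|^{1/2}
\]
for a constant $c>0$. Proposition~\ref{prop:clt} gives $L_n(A_n)-L(A_n)=O_P(n^{-1/2})$. Thus $n^{1/4}|L_n(A_n)-L(A)|$ converges in law to an almost surely positive variable, and the sequence in (a) is not even bounded in probability.

\paragraph{A counterexample to (b)}
We take the two-role model simulated in \citep{baouan}. The roles are independent with laws $\mathcal{N}((\delta,0),I_2)$ and $\mathcal{N}((-\delta,0),I_2)$, where $\delta>0$, and the swap $Q$ has probability $0.2$. Let $(Z_1,Z_2)=(Y,QY)$, and write $u(y)=y_{1,1}-y_{2,1}$ and $v=v(p,q)$. Since $f_X/f_{QX}=e^{2\delta u}$, we have
\[
p-q=0.6\tanh(\delta u)\,(p+q).
\]
With $\mu=(\delta,0,-\delta,0)^\top$, the flattened vectors $Y$ and $QY$ have means $\pm0.6\mu$ and common covariance $I_4+0.64\mu\mu^\top$. It follows that $\phi=cu$ for some $c>0$. Hence $A=\{p<q\}$ and $L(A)=v$.

The delta method gives $|\phi_n(y)-\phi(y)|\leq\varepsilon_n(1+\|y\|^2)$ for all $y$, with $\varepsilon_n=O_P(n^{-1/2})$. On the symmetric difference $A_n\triangle A$ we have $c|u|\leq|\phi_n-\phi|$. Therefore
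\[
0\leq L(A_n)-v=\int_{A_n\triangle A}|p-q|\leq\frac{\delta\varepsilon_n}{c}\int_{A_n\triangle A}(1+\|y\|^2)(p+q)=o_P(n^{-1/2}),
\]
because the last integral tends to zero almost surely by dominated convergence. Proposition~\ref{prop:clt} now shows that $\sqrt n\,(L_n(A_n)-v)$ converges in law to $\mathcal{N}(0,\beta^2)$.

Since $u(Qy)=-u(y)$, the two error indicators coincide almost surely, and so $\beta^2=v(2-v)$. By \eqref{eq:main} we have $v\geq0.4$, whence $\beta\geq0.8$. For $\alpha=5\%$, the limiting coverage in (b) is at most
\[
P\left(\mathcal{N}(0,1)\leq\frac{z_{0.95}}{0.8\sqrt2}\right)<93\%.
\]

\section{Conclusion}

The overlap criterion rests on two elementary facts. An average of two weights is at least the smaller one, and a quadratic classifier cannot keep beating the best possible error as the sample grows. These facts give the overlap inequality and the asymptotic validity of the selection rule of \citep{baouan}, which is therefore unaffected by the counterexamples above. Since only ergodicity is used, the criterion also applies to the hidden Markov extension suggested in that paper, provided that the frames are stationary and ergodic with the marginal law of Section~\ref{sec:model}.

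\appendix

\section{Correcting the confidence bound}
\label{sec:qda}

Propositions~\ref{prop:overlap} and~\ref{prop:selection} do not use this section.

Let $Z_1$ and $Z_2$ be square-integrable vectors in $\mathbb{R}^k$, possibly dependent, with densities $p$ and $q$. Assume that their means and covariances satisfy $(\mu_1,\Sigma_1)\neq(\mu_2,\Sigma_2)$. We observe $n$ independent copies of the pair, and we define $L$ and $L_n$ with $(Z_1,Z_2)$ in place of $(Y,QY)$. Equation~\eqref{eq:bayes} still holds. Writing $h$ for the Gaussian density, let
\[
\phi=\log h(\cdot\,;\mu_1,\Sigma_1)-\log h(\cdot\,;\mu_2,\Sigma_2).
\]
Let $\phi_n$ be the same polynomial with empirical moments, which is almost surely well defined for $n>k$. Set $A=\{\phi<0\}$ and $A_n=\{\phi_n<0\}$. The limit theorem becomes true when it is centered at the random quantity $L(A_n)=\int_{A_n}p+\int_{A_n^c}q$.

\begin{proposition}
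\label{prop:clt}
We have the convergence in law
\[
\sqrt n\,\bigl(L_n(A_n)-L(A_n)\bigr)\longrightarrow\mathcal{N}(0,\beta^2),\qquad\beta^2=\mathrm{Var}\left(\mathbf{1}_{Z_1\in A}+\mathbf{1}_{Z_2\notin A}\right)\leq1.
\]
For $0<\alpha<1/2$, the quantity $L_n(A_n)+z_{1-\alpha}/\sqrt n$ bounds $v(p,q)$ with asymptotic confidence at least $1-\alpha$. The smaller margin $z_{1-\alpha}/\sqrt{2n}$ suffices if $Z_1$ and $Z_2$ are independent, or if $v(p,q)\leq1-1/\sqrt2$.
\end{proposition}

The proof uses the following published result. Let $\nu_n$ be the empirical measure of $n$ independent points with law $\nu$ on $\mathbb{R}^k$. If $B$ is a fixed quadratic set, and $B_n$ are random quadratic sets with $\nu(B_n\triangle B)\to0$ in probability, then
\begin{equation}
\label{eq:donsker}
(\nu_n-\nu)(B_n)=(\nu_n-\nu)(B)+o_P(n^{-1/2}).
\end{equation}
This is Lemma~19.24 of \citep{vdv}, applied to the class of quadratic sets, which is a Donsker class by \citep{dudley}.

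\section{Proofs of propositions}
\label{sec:proofs}

\paragraph{Proof of Proposition~\ref{prop:overlap}.}
Fix a Borel set $A$ and put $t_S=P(SX\in A)$. Since $\Pi$ is independent of $X$, and $Q\Pi=S$ exactly when $\Pi=Q^\top S$, we have
\begin{equation}
\label{eq:mixtures}
P(Y\in A)=\sum_Sw_S\,t_S,\qquad P(QY\in A)=\sum_Sw_{Q^\top S}\,t_S.
\end{equation}
An average of two numbers is at least the smaller one, so
\begin{equation}
\label{eq:identity}
L(A)=\sum_S\bigl[t_S\,w_S+(1-t_S)\,w_{Q^\top S}\bigr]\geq\sum_S\min(w_S,w_{Q^\top S}).
\end{equation}
Taking $A=\{p<q\}$ gives the first inequality in \eqref{eq:main}. Keeping only the two distinct terms $S=I_d$ and $S=Q$ gives the second. Keeping the same terms in \eqref{eq:mixtures}, where $A$ is arbitrary, gives \eqref{eq:densities}. \qed

\paragraph{Proof of Proposition~\ref{prop:selection}.}
Let $\mathcal{K}$ be the countable family of finite unions of compact boxes with rational corners, including the empty union. Every open set is an increasing union of members of $\mathcal{K}$. Almost surely, for all $K\in\mathcal{K}$ and $S\in\mathcal{P}_d$, the proportion of indices $i\leq n$ with $SY^{(i)}\in K$ tends to $P(SY\in K)$. This is the strong law of large numbers, or Birkhoff's theorem in the ergodic case. Fix an outcome with this property.

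Fix $Q$ and write $A_n=\{\phi_n<0\}$. We can take each coefficient vector to have norm one, after replacing a zero polynomial by the constant $1$. Pass to a subsequence along which $L_n(A_n)$ tends to its lower limit $\ell$, and along which $\phi_n$ tends to a polynomial $\phi$, necessarily nonzero.

Take $K\subset\{\phi<0\}$ and $K'\subset\{\phi>0\}$ in $\mathcal{K}$. The convergence is uniform on compact sets, so for large $n$ in the subsequence, $A_n$ contains $K$ and is disjoint from $K'$. Hence $\ell\geq P(Y\in K)+P(QY\in K')$. Letting $K$ and $K'$ increase to the two open sets, we obtain
\[
\ell\geq P(\phi(Y)<0)+P(\phi(QY)>0)=L(\{\phi<0\})\geq v(p,q).
\]
The equality holds because a nonzero polynomial vanishes only on a Lebesgue null set, a fact also used in \citep{baouan}. This proves \eqref{eq:liminf}.

There are finitely many permutations, so for large $n$ none with $v(p,q)>\tau$ is discarded. Finally, suppose that $v(p,q)\leq\tau<w_{I_d}$. Then $Q\neq I_d$, since the identity has overlap one. Neither minimum on the right of \eqref{eq:main} can equal $w_{I_d}$, so that inequality gives $w_{Q^\top}+w_Q\leq\tau$. \qed

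\paragraph{Proof of Proposition~\ref{prop:clt}.}
Write $v=v(p,q)$. The coefficients of $\phi_n$ converge almost surely to those of $\phi$, and $\phi\neq0$ because the two Gaussian densities differ. By dominated convergence, $\int_{A_n\triangle A}(p+q)\to0$ almost surely. Applying \eqref{eq:donsker} to each of the two samples gives
\[
L_n(A_n)-L(A_n)=L_n(A)-L(A)+o_P(n^{-1/2}).
\]
Here $L_n(A)$ averages $n$ independent copies of $W=\mathbf{1}_{Z_1\in A}+\mathbf{1}_{Z_2\notin A}$, so the ordinary central limit theorem gives the stated limit. From $W^2\leq2W$ we get $\beta^2\leq L(A)(2-L(A))\leq1$.

Since $L(A_n)\geq v$, every $b>0$ with $b\geq\beta$ satisfies
\[
\liminf_{n\to\infty}P\left(v\leq L_n(A_n)+\frac{b\,z_{1-\alpha}}{\sqrt n}\right)\geq1-\alpha.
\]
We can always take $b=1$. We can take $b=1/\sqrt2$ when $Z_1$ and $Z_2$ are independent, since each indicator has variance at most $1/4$. We can also do so when $L(A)=v\leq1-1/\sqrt2$, since then $v(2-v)\leq1/2$. If instead $L(A)>v$, then $L_n(A_n)\to L(A)$ in probability, and the coverage tends to one for any nonnegative margin. \qed

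\end{document}
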